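# From the finite-trace test to an exact stability test for RKHSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) is stable when all its elements are absolutely summable impulse responses. Bisiacco and Pillonetto proved that the kernel of such a space has finite trace, and that the converse fails. This paper closes the gap between the two properties. To every kernel we associate numbers $T_1,T_2,\ldots$ through a closed-form recursion that involves no test inputs, optimization or tuning parameters. The first is the trace and the second is Littlewood's mixed norm. Finiteness of each $T_p$ is necessary for stability, and each of these tests is strictly stronger than the previous one. Passing the $p$-th test confines the RKHS to $\ell_{2p/(2p-1)}$, and this exponent is sharp. The kernel is stable if and only if the whole sequence is bounded, a criterion that extends to continuous time. Finally, for kernels with Takenaka–Malmquist eigenvectors and decreasing eigenvalues, stability is shown to be equivalent to the convergence of one scalar series.

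## 1 Introduction

A positive semidefinite kernel determines a Hilbert space of functions, its RKHS [2]. In linear system identification these spaces serve as models for an unknown impulse response, with the norm acting as a regularizer [24]. The basic requirement on such a model is BIBO stability, which means that the space must lie in $\ell_1$. Kernels with this property are called stable.

Bisiacco and Pillonetto [5] located the class $\mathcal S_s$ of stable kernels through the strict inclusions

$$
\mathcal S_1\subset\mathcal S_s\subset\mathcal S_{ft}\subset\mathcal S_2, \tag{1}
$$

where $\mathcal S_1$, $\mathcal S_{ft}$ and $\mathcal S_2$ contain the absolutely summable, finite-trace and square summable kernels. Strictness of the first inclusion comes from [6]. Later work placed the kernels with summable $\sqrt{K_{ii}}$ to the left of $\mathcal S_1$ [18] and characterized the covariances of almost surely stable processes [23]. Neither development narrows the gap between $\mathcal S_s$ and $\mathcal S_{ft}$.

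Classical analysis gives more. By Littlewood's inequality [20], the Euclidean norms of the rows of a stable kernel are summable. Two exact criteria are also available, but both involve a search over an infinite-dimensional set. One examines the response of the kernel to all bounded inputs [8], or to all inputs with values $\pm1$ [5,7]. The other follows from Grothendieck's theorem [25] and asks for a summable diagonal kernel that dominates the given one. For boundedness on $\ell_2$, Crone [12] found a criterion that needs no search and uses only matrix powers. We obtain a criterion of this kind for stability. There are three contributions.

First, we insert an infinite, strictly decreasing chain of explicitly defined classes between $\mathcal S_{ft}$ and $\mathcal S_s$. Its first two members are the finite-trace class and Littlewood's class. We determine the exact summability exponent that each member guarantees, and we prove that the chain yields a necessary and sufficient stability condition. No assumption is made on the kernel. To our knowledge, the tests from the third onward and the limit formula are new.

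Second, we extend the exact criterion to continuous time, where finiteness of the trace is not even necessary for stability.

Third, we consider kernels built from Laguerre, Kautz or general Takenaka–Malmquist functions [9,13]. The question of which eigenvalues make them stable is raised in [5], where it is addressed by a supremum over sign sequences and by a sufficient condition. For decreasing eigenvalues and arbitrary poles we give a closed-form answer.

Section 2 collects notation and known facts. Section 3 presents the new inclusions and the exact test. Sections 4 and 5 treat continuous time and Takenaka–Malmquist kernels, and Section 6 concludes. All proofs are in the Appendix.

## 2 Overview on stable RKHSs and known stability conditions

Except in Section 4, a kernel is a nonzero real symmetric positive semidefinite matrix $K=(K_{ij})_{i,j\ge1}$. Its RKHS is $\mathcal H$, and $\mathcal B$ is the closed unit ball of $\mathcal H$. If $K_{ii}=0$, all elements of $\mathcal H$ vanish at $i$. We omit such indices whenever weights are used. The order $\preceq$ refers to quadratic forms on finitely supported vectors, and $\|\cdot\|_q$ is the $\ell_q$ norm.

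We use the following standard facts [2]. A sequence $f$ belongs to $\mathcal B$ if and only if $ff^\top\preceq K$. Every orthonormal basis $\{f_j\}$ of $\mathcal H$ satisfies $\sum_j f_j(i)^2=K_{ii}$. For finitely supported $u$,

$$
u^\top Ku=\sup_{f\in\mathcal B}\Big(\sum_i u(i)f(i)\Big)^2 .
$$

The last identity gives

$$
\|K\|_{\infty,1}:=\sup\{u^\top Ku:\ u\text{ finitely supported},\ \|u\|_\infty\le1\}=\sup_{f\in\mathcal B}\|f\|_1^2 \tag{2}
$$

and, for every positive sequence $d$,

$$
K\preceq\operatorname{diag}(d)\iff\sum_i\frac{f(i)^2}{d(i)}\le1\quad\forall f\in\mathcal B. \tag{3}
$$

By the closed graph theorem, $\mathcal H\subset\ell_q$ holds exactly when $\mathcal B$ is bounded in $\ell_q$. In particular, $K$ is stable if and only if (2) is finite. Define

$$
\gamma(K)=\inf\{\|d\|_1:\ K\preceq\operatorname{diag}(d)\}, \tag{4}
$$

with $\inf\emptyset=+\infty$.

**Theorem 1 (Little Grothendieck theorem; see [25] and [21]).** *Every kernel satisfies $\|K\|_{\infty,1}\le\gamma(K)\le\frac\pi2\|K\|_{\infty,1}$.* ∎

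Thus a stable kernel has a summable dominating diagonal, although the statement does not say how to find one. The recursion of the next section constructs the optimal one.

## 3 Inclusion properties and an exact trace test

### 3.1 A sequence of reweighted traces

Start from the constant sequence $w_1\equiv1$. Given the positive sequence $w_p$, define

$$
\begin{aligned}
[M_p]_{ij}&=\frac{K_{ij}}{\sqrt{w_p(i)w_p(j)}}, &\qquad m_p&=\operatorname{tr}(M_p^{\,p}),\\
r_p(i)&=\sqrt{\frac{w_p(i)\,[M_p^{\,p+1}]_{ii}}{m_p}}, & s_p&=\sum_i r_p(i),\\
w_{p+1}(i)&=\big(w_p(i)^p\,r_p(i)\big)^{1/(p+1)} .
\end{aligned} \tag{5}
$$

The *$p$-th reweighted trace* of $K$ is

$$
T_p=T_p(K)=\big(m_1s_1^2\cdots s_{p-1}^2\big)^{1/p}. \tag{6}
$$

If $T_p=+\infty$, the recursion stops and all later terms are set to $+\infty$. We prove below that, if $T_p<+\infty$, then $M_p$ is a compact operator on $\ell_2$, $m_p$ is finite and $r_p$ is positive. Hence the definition makes sense for every kernel. Let $\mathcal T_p$ be the class of kernels with $T_p<+\infty$.

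Writing $v_i=(\sum_jK_{ij}^2)^{1/2}$, the first two terms are

$$
T_1=\sum_iK_{ii},\qquad T_2=\sum_i v_i .
$$

So $\mathcal T_1=\mathcal S_{ft}$, and $\mathcal T_2$ is Littlewood's class. A kernel in $\mathcal T_2$ belongs to $\mathcal T_3$ if and only if

$$
\sum_i\Big(\sum_{j,k}\frac{K_{ij}K_{jk}K_{ki}}{\sqrt{v_jv_k}}\Big)^{1/2}<+\infty .
$$

The main result follows.

**Theorem 2 (Inclusions and exact stability test).** *Let $q_p=2p/(2p-1)$.*

*(i) For every kernel and every $p\ge1$,*

$$
\sup_{f\in\mathcal B}\|f\|_{q_p}^2\ \le\ T_p\ \le\ \gamma(K)\ \le\ \frac\pi2\|K\|_{\infty,1}. \tag{7}
$$

*(ii) For every kernel, $T_p\to\gamma(K)$ in $(0,+\infty]$. Consequently,*

$$
\mathcal H\subset\ell_1\iff\sup_pT_p<+\infty. \tag{8}
$$

*If $K$ is stable, problem (4) has a unique minimizer, and $d_p:=m_p^{1/p}w_p$ converges to it entrywise.*

*(iii) For each $p$ there is a kernel in $\mathcal T_p$ whose RKHS is contained in no $\ell_q$ with $1\le q<q_p$. Moreover,*

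$$
\mathcal S_s\subset\bigcap_{p\ge1}\mathcal T_p\subset\cdots\subset\mathcal T_3\subset\mathcal T_2\subset\mathcal T_1=\mathcal S_{ft}, \tag{9}
$$

*and every inclusion is strict.* ∎

### 3.2 Consequences for stability tests

The exponent $q_p$ measures how much instability can escape the $p$-th test. Finite trace guarantees only $\mathcal H\subset\ell_2$, and Littlewood's condition guarantees only $\mathcal H\subset\ell_{4/3}$. The next tests give $\ell_{6/5},\ell_{8/7},\ldots$, and (8) reaches $\ell_1$.

The trace depends only on the eigenvalues of $K$. Littlewood's condition and the three summability conditions in (1) depend only on the moduli $|K_{ij}|$. The next result shows that necessary conditions of these two types cannot guarantee exponents below $2$ and $4/3$, respectively.

**Proposition 3 (Limits of spectral and entrywise tests).** *There is a stable kernel with the same eigenvalues as a kernel whose RKHS lies in no $\ell_q$ with $q<2$. There is a stable kernel with the same moduli $|K_{ij}|$ as a kernel whose RKHS lies in no $\ell_q$ with $q<4/3$.* ∎

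Finitely many steps of (5) can also prove stability, provided that the space has a polynomial stability margin, however small.

**Corollary 4 (Sufficient tests).** *For $\beta>0$, let $K^{[\beta]}_{ij}=(ij)^\beta K_{ij}$. If $K^{[\beta]}\in\mathcal T_p$ for one $p>1/(2\beta)$, then $K$ is stable. Conversely, if $\sum_i i^\beta|f(i)|<+\infty$ for all $f\in\mathcal H$, then $K^{[\beta]}\in\mathcal T_p$ for all $p$.* ∎

**Remark 5.** For an $n\times n$ kernel, (4) is Nesterov's semidefinite relaxation [21], and the proof of Theorem 2 gives $T_p\le\gamma(K)\le n^{1/p}T_p$. An error of order $(\log n)/p$ for this relaxation was obtained by Zhao [26], with a different iteration based on matrix exponentials and logarithms. That is the closest earlier algorithm we know. Multiplicative reweighting also underlies the methods of [11] and [10]. We claim no better finite-dimensional rate. What (5) adds is that it acts directly on an infinite kernel and that every step satisfies the dimension-free bounds (7).

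## 4 The exact test in continuous time

Let $K$ now be a nonzero continuous kernel on $\mathbb R_+\times\mathbb R_+$. Stability means $\mathcal H\subset L_1$. The inclusion $\mathcal S_s\subset\mathcal S_{ft}$ fails here: take $K(t,t')=f(t)f(t')$ with $f$ continuous and in $L_1\setminus L_2$. Criterion (8), however, needs only a different starting weight.

Run (5) and (6) on $X=\{t:K(t,t)>0\}$, with integrals in place of sums and with

$$
w_1(t)=e^tK(t,t).
$$

The diagonal of $M_p^{\,p+1}$ is understood as that of the iterated integral kernel.

**Theorem 6 (Continuous-time stability).** *With these definitions, $\mathcal H\subset L_1$ if and only if $\sup_pT_p<+\infty$.* ∎

## 5 The necessary and sufficient condition for Takenaka–Malmquist kernels

We return to discrete time and consider kernels designed through their Mercer expansion. Let $a_1,a_2,\ldots$ be poles in the open unit disc, with the non-real ones listed in consecutive conjugate pairs. Let $\mathcal R_n$ be the space of complex sequences $f$ such that

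$$
\hat f(z):=\sum_{i\ge1}f(i)z^i=\frac{zP(z)}{\prod_{k\le n}(1-a_kz)}
$$

for a polynomial $P$ of degree less than $n$.

Call $n$ *regular* if it is not the first index of a conjugate pair. A *real Takenaka–Malmquist system* is a real orthonormal sequence $\{\rho_n\}$ in $\ell_2$ such that $\rho_1,\ldots,\rho_n$ span $\mathcal R_n$ for every regular $n$. Laguerre and Kautz functions are examples [16]. Completeness in $\ell_2$ is not required.

Set $\tau_0=0$ and

$$
g_n(\omega)=\sum_{k\le n}\frac{1-|a_k|^2}{|1-a_ke^{\mathrm j\omega}|^2},\qquad \tau_n=\max_\omega g_n(\omega).
$$

Thus $\tau_n$ is the peak group delay of the all-pass filter with poles $a_1,\ldots,a_n$. Each summand of $g_n$ has mean one, so

$$
n\le\tau_n\le\sum_{k\le n}\frac{1+|a_k|}{1-|a_k|}. \tag{10}
$$

**Theorem 7 (Stability from poles and eigenvalues).** *Let $K=\sum_n\lambda_n\rho_n\rho_n^\top$, where $\{\rho_n\}$ is a real Takenaka–Malmquist system and $\lambda_n$ is nonincreasing with limit zero. Put*

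$$
\Lambda=\sum_{n\ge1}\lambda_n(\tau_n-\tau_{n-1}).
$$

*Then $10^{-4}\Lambda\le\|K\|_{\infty,1}\le32\Lambda$. In particular, $K$ is stable if and only if $\Lambda<+\infty$.* ∎

The constants are independent of the poles and have not been optimized. The theorem identifies the systems for which the chain (9) collapses to a single class.

**Corollary 8 (When the trace test is exact).** *For a given real Takenaka–Malmquist system, the equivalence*

$$
\mathcal H\subset\ell_1\iff\sum_n\lambda_n<+\infty
$$

*holds for all nonincreasing null sequences $\{\lambda_n\}$ if and only if $\sup_n\tau_n/n<+\infty$. This is the case whenever $\sup_n|a_n|<1$.* ∎

In [5, Section 5], the sufficient condition $\sum_n\lambda_n\|\rho_n\|_1^2<+\infty$ is used to recommend power-law eigenvalues with decay exponent above two. By Corollary 8, a Laguerre or Kautz kernel with $\lambda_n=n^{-\nu}$, $\nu>0$, is stable exactly when $\nu>1$.

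Theorem 7 also covers poles that approach the unit circle. For instance, if $0\le a_n<1$ for all $n$, every $g_n$ peaks at $\omega=0$ and the criterion becomes $\sum_n\lambda_n/(1-a_n)<+\infty$.

## 6 Conclusions

The finite-trace test is the first member of an explicit sequence of increasingly strong tests, whose boundedness is equivalent to RKHS stability. The same recursion produces the diagonal kernel of least trace that dominates a stable one. It determines the norm $\|K\|_{\infty,1}$ only up to the factor $\pi/2$, which has no effect on the stability criterion. For Takenaka–Malmquist kernels with decreasing eigenvalues, stability is decided by a single series. For eigenvalues that are not monotone, (8) still applies, but we do not give a single-series criterion.

## 7 Appendix

We use the Lieb–Thirring trace inequality [19,1]. It states that bounded positive semidefinite operators $A,B$ on a separable Hilbert space satisfy, for every integer $k\ge1$,

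$$
\operatorname{tr}\big[(B^{1/2}AB^{1/2})^k\big]\le\operatorname{tr}\big[B^{k/2}A^kB^{k/2}\big]. \tag{11}
$$

Products, quotients and powers of sequences are taken entrywise.

### 7.1 Proof of Theorem 2

The first lemma analyzes one step of (5). The Gaussian estimate in part (b) is the classical one behind Theorem 1.

**Lemma 9.** *Let $w$ be a positive sequence such that $M=\big(K_{ij}/\sqrt{w(i)w(j)}\big)$ is bounded on $\ell_2$ and $m=\operatorname{tr}(M^p)<+\infty$. Define $r$, $s$ and the next weight $w'=(w^pr)^{1/(p+1)}$ as in (5).*

*(a) There are an orthonormal basis $\{f_j\}$ of $\mathcal H$ and numbers $c_j>0$ with $\sum_jc_j=1$ such that $r^2=\sum_jc_jf_j^2$. In particular, $0<r(i)^2\le K_{ii}$.*

*(b) One has $s^2\le\gamma(K)$ and $s^2\le\frac\pi2\|K\|_{\infty,1}$.*

*(c) If $s<+\infty$, the matrix $M'$ associated with $w'$ is bounded and $\operatorname{tr}[(M')^{p+1}]\le ms$.*

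*Proof.* (a) By (3), the map $E:\mathcal H\to\ell_2$ given by $Ef=f/\sqrt w$ is bounded. Let $k_i\in\mathcal H$ be the $i$-th column of $K$, and let $e_i$ be the $i$-th canonical vector of $\ell_2$. The reproducing property gives $E^*e_i=k_i/\sqrt{w(i)}$, so $M=EE^*$.

Since $m<+\infty$, the operator $E^*E$ is compact. It is injective because $E$ is. Hence $\mathcal H$ has an orthonormal basis $\{f_j\}$ of eigenvectors of $E^*E$, with eigenvalues $\mu_j>0$ satisfying $\sum_j\mu_j^p=m$. From $M^{p+1}=E(E^*E)^pE^*$ we obtain

$$
w(i)[M^{p+1}]_{ii}=\langle(E^*E)^pk_i,k_i\rangle_{\mathcal H}=\sum_j\mu_j^pf_j(i)^2. \tag{12}
$$

Take $c_j=\mu_j^p/m$. The bounds on $r$ follow from $\sum_jf_j(i)^2=K_{ii}>0$.

(b) If $K\preceq\operatorname{diag}(d)$, then (3) and (a) give $\sum_ir(i)^2/d(i)\le1$. By Cauchy–Schwarz, $s^2\le\|d\|_1$. This proves the first bound.

For the second, let $h_n=\sum_{j\le n}\sqrt{c_j}\,\xi_jf_j$, where the $\xi_j$ are independent standard Gaussians. By (2),

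$$
\sqrt{\frac2\pi}\sum_i\Big(\sum_{j\le n}c_jf_j(i)^2\Big)^{1/2}
=\mathbb E\|h_n\|_1
\le\|K\|_{\infty,1}^{1/2}\,\mathbb E\|h_n\|_{\mathcal H}
\le\|K\|_{\infty,1}^{1/2}.
$$

Monotone convergence in $n$ gives the claim.

(c) Put $b=w/w'$, so that $b^{p+1}=w/r$. Let $B_n$ be multiplication by $\min(b,n)$ on $\ell_2$. By (11) and (12),

$$
\begin{aligned}
\operatorname{tr}\big[(E^*B_nE)^{p+1}\big]
&=\operatorname{tr}\big[(B_n^{1/2}MB_n^{1/2})^{p+1}\big]\\
&\le\operatorname{tr}\big[B_n^{(p+1)/2}E(E^*E)^pE^*B_n^{(p+1)/2}\big]\\
&=\sum_j\mu_j^p\,\big\|B_n^{(p+1)/2}Ef_j\big\|_2^2\\
&\le\sum_i\frac1{r(i)}\sum_j\mu_j^pf_j(i)^2=ms .
\end{aligned}
$$

The positive operators $E^*B_nE$ increase with $n$, and their norms are at most $(ms)^{1/(p+1)}$. By monotone convergence, the map $E'f=f/\sqrt{w'}$ is bounded and $E^*B_nE\to(E')^*E'$ strongly. The $(p+1)$-th powers then also converge strongly. Fatou's lemma, applied to their diagonal entries in an orthonormal basis, gives $\operatorname{tr}[((E')^*E')^{p+1}]\le ms$. Since $M'=E'(E')^*$, the result follows. □

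**1. The bounds (7).** If $T_1<+\infty$, the inclusion of $\mathcal H$ in $\ell_2$ is Hilbert–Schmidt, with squared norm $\sum_iK_{ii}$. So Lemma 9 applies with $p=1$. By induction, whenever $T_p<+\infty$, the operator $M_p$ is well defined and compact, and

$$
m_p\le m_1s_1\cdots s_{p-1},\qquad w_p^{\,p}=w_1r_1\cdots r_{p-1}. \tag{13}
$$

Comparing diagonals in (4) gives $m_1\le\gamma(K)$. Averaging $u^\top Ku$ over independent signs on finite sets gives $m_1\le\|K\|_{\infty,1}$, as in [5]. Together with Lemma 9(b), these yield by induction

$$
T_p\le\gamma(K),\qquad T_p\le\frac\pi2\|K\|_{\infty,1}. \tag{14}
$$

Assume now that $T_p<+\infty$. Let $p'=p/(p-1)$, with $p'=\infty$ when $p=1$. We claim that $d_p=m_p^{1/p}w_p$ satisfies

$$
K\preceq\operatorname{diag}(d_p),\qquad\|d_p\|_{p'}\le T_p. \tag{15}
$$

The first relation holds because the operator norm of $M_p$ is at most $m_p^{1/p}$. The second is immediate for $p=1$. For $p\ge2$, Hölder's inequality gives

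$$
\sum_iw_p(i)^{p'}=\sum_i\prod_{k<p}r_k(i)^{1/(p-1)}\le\prod_{k<p}s_k^{1/(p-1)}.
$$

Thus $\|w_p\|_{p'}\le(s_1\cdots s_{p-1})^{1/p}$, and (13) proves the claim.

Since $1/q_p=1/2+1/(2p')$, relations (3) and (15) imply that every $f\in\mathcal B$ satisfies

$$
\|f\|_{q_p}^2\le\big\|f/\sqrt{d_p}\big\|_2^2\ \|d_p\|_{p'}\le T_p .
$$

The last inequality in (7) is Theorem 1. It also follows from (14) and the next step.

**2. Convergence.** By (14), it suffices to prove $\gamma(K)\le L:=\liminf_pT_p$, and we may assume $L<+\infty$. Choose a subsequence along which $T_p\to L$. By (15) and Hölder's inequality,

$$
\sum_{i\le n}d_p(i)\le n^{1/p}T_p\qquad\text{for every }n. \tag{16}
$$

A further subsequence of $d_p$ therefore converges entrywise to some $d$. Passing to the limit on finitely supported vectors in (15) gives $K\preceq\operatorname{diag}(d)$. Letting first $p$ and then $n$ tend to infinity in (16) gives $\|d\|_1\le L$. Hence $T_p\to\gamma(K)$, and (8) follows from Theorem 1 and (14).

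If $K$ is stable, the same argument shows that every subsequence of $\{d_p\}$ has a further subsequence converging entrywise to a minimizer of (4). Suppose that $d$ and $\tilde d$ are distinct minimizers. By (3), their harmonic mean $2d\tilde d/(d+\tilde d)$ is feasible. Its sum is strictly smaller than that of $(d+\tilde d)/2$, which is a contradiction. So the minimizer is unique and the whole sequence converges to it.

**3. Sharpness and strictness.** Let $N_n=4^n$ and $b_n=1/(n^2N_n)$, and write $\mathbf 1$ for a vector of ones. For numbers $\theta_n>0$, consider the block-diagonal kernel

$$
K=\bigoplus_{n\ge1}b_nC_n,\qquad C_n=I_{N_n}+\frac{\theta_n}{N_n}\mathbf 1\mathbf 1^\top. \tag{17}
$$

**Lemma 10.** *If $\sup_n(1+\theta_n)^p/N_n<+\infty$, the kernel (17) belongs to $\mathcal T_p$.*

*Proof.* All diagonal entries of $C_n^k$ equal

$$
h_{n,k}=1+\frac{(1+\theta_n)^k-1}{N_n}.
$$

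Write $\asymp$ for two-sided bounds with positive constants independent of $n$. The assumption gives $h_{n,k}\asymp1$ for $k\le p$.

We show by induction on $k\le p$ that $T_k<+\infty$ and that $w_k$ is constant on each block, with $w_k^{\,k}\asymp b_n^{k-1}$ on the $n$-th block. For $k=1$ this holds because $\sum_nN_nb_n<+\infty$. If it holds for some $k<p$, then on the $n$-th block

$$
r_k^2=\frac{b_n^{k+1}h_{n,k+1}}{m_k\,w_k^{\,k}}\asymp b_n^2 .
$$

Hence $s_k<+\infty$, and $w_{k+1}^{\,k+1}=w_k^{\,k}r_k\asymp b_n^k$ is constant on the block. □

Let $f_n$ equal $\sqrt{b_n\theta_n/N_n}$ on the $n$-th block and zero elsewhere. Then $f_nf_n^\top\preceq K$, so $f_n\in\mathcal B$, and

$$
\|f_n\|_q^2=n^{-2}\,\theta_n\,N_n^{2/q-2}. \tag{18}
$$

First take $\theta_n=N_n^{1/p}$. By Lemma 10, $K\in\mathcal T_p$. The right-hand side of (18) equals $n^{-2}N_n^{2/q-2/q_p}$, which is unbounded for every $q<q_p$. So $\mathcal H\not\subset\ell_q$ for these $q$. Since $q_{p+1}<q_p$, (7) shows that $K\notin\mathcal T_{p+1}$.

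Next take $\theta_n=n^3$. Then $K\in\mathcal T_p$ for all $p$, while $\|f_n\|_1^2=n$. So $K$ is unstable.

The inclusions in (9) follow from (6) and (7), and these examples show that they are strict. □

### 7.2 Proofs of Proposition 3 and Corollary 4

The kernel (17) with $\theta_n=N_n$ has finite trace, and its RKHS lies in no $\ell_q$ with $q<2$. The diagonal kernel with the same eigenvalues is absolutely summable, hence stable.

With $\theta_n=N_n^{1/2}$, the blocks of (17) are $b_n(I+N_n^{-1/2}\mathbf 1\mathbf 1^\top)$, and the RKHS lies in no $\ell_q$ with $q<4/3$. Let $H_n$ be the $n$-th Kronecker power of the $4\times4$ Hadamard matrix $2I_4-\mathbf 1\mathbf 1^\top$. It is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H_n^2=N_nI$. The blocks $b_n(I+N_n^{-1/2}H_n)$ therefore have the same moduli as the original ones and lie between $0$ and $2b_nI$. They define a kernel with $\gamma\le2\sum_nn^{-2}$, which is stable. This proves Proposition 3.

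The RKHS of $K^{[\beta]}$ consists of the sequences $(i^\beta f(i))_i$ with $f\in\mathcal H$. By Hölder's inequality,

$$
\|f\|_1\le\|(i^\beta f(i))_i\|_{q_p}\ \|(i^{-\beta})_i\|_{2p},
$$

and the last factor is finite when $2p\beta>1$. Both claims of Corollary 4 now follow from (7) applied to $K^{[\beta]}$. □

### 7.3 Proof of Theorem 6

The space $\mathcal H$ is separable and consists of continuous functions that vanish outside $X$. Hence $E:f\mapsto f/\sqrt w$ is injective whenever it maps $\mathcal H$ into $L_2(X)$. For $w=w_1$ it is Hilbert–Schmidt, with $m_1=\int_Xe^{-t}dt\le1$.

With $k_t=K(\cdot,t)$, the integral kernel of $M=EE^*$ has sections $M(\cdot,t)=Ek_t/\sqrt{w(t)}$. The diagonal of its $(p+1)$-th iterate is therefore

$$
\langle M^{p-1}M(\cdot,t),M(\cdot,t)\rangle_{L_2}=\frac{\langle(E^*E)^pk_t,k_t\rangle_{\mathcal H}}{w(t)},
$$

which is (12). Parts (a) and (c) of Lemma 9, the Gaussian estimate in part (b), and (13) then hold with the same proofs, once sums over $i$ are read as integrals over $X$.

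If $\mathcal H\subset L_1$, then $C=\sup_{f\in\mathcal B}\|f\|_{L_1}^2$ is finite by the closed graph theorem. So $s_p^2\le\frac\pi2C$ for all $p$, and $T_p\le\max(1,\frac\pi2C)$.

Conversely, let $T_p\le T<+\infty$ for all $p$. Fix $f\in\mathcal B$ and $R>0$, and put $J=X\cap[0,R]$. Cauchy–Schwarz, Hölder's inequality and (13) give

$$
\Big(\int_J|f|\Big)^2\le m_p^{1/p}\int_Jw_p
\le\Big(m_p\,s_1\cdots s_{p-1}\int_Jw_1\Big)^{1/p}
\le T\Big(\int_Jw_1\Big)^{1/p}.
$$

The last integral is finite because $K$ is continuous. Letting $p\to\infty$ and then $R\to\infty$ gives $\|f\|_{L_1}^2\le T$. □

### 7.4 Proofs of Theorem 7 and Corollary 8

Throughout, $z=e^{\mathrm j\omega}$. Put

$$
Q_n(z)=\prod_{k\le n}(1-a_kz),\qquad\Theta_n(z)=\prod_{k\le n}\frac{z-\bar a_k}{1-a_kz}.
$$

The functions $z\sqrt{1-|a_k|^2}\,\Theta_{k-1}(z)/(1-a_kz)$, for $k\le n$, are the transforms of an orthonormal basis of $\mathcal R_n$ [16,22]. The sum of their squared moduli does not depend on the choice of orthonormal basis. Hence

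$$
\sum_{k\le n}|\hat\rho_k(z)|^2=g_n(\omega)\qquad\text{for regular }n. \tag{19}
$$

The next lemma rests on a Bernstein-type inequality for model spaces; compare [14]. For $l=0$ it implies the known $\ell_1$–$\ell_2$ bound of order $\sqrt{n/(1-\max_k|a_k|)}$, for which see [4,3]. We also need control of the tails, so we give a proof.

**Lemma 11.** *For $f\in\mathcal R_n$ and every integer $l\ge0$,*

$$
\sum_{i>4l\tau_n}|f(i)|\le2^{2-l}\sqrt{\tau_n}\,\|f\|_2 .
$$

*Proof.* Write $F=\hat f=zP/Q_n$ and $D=-\mathrm j\,d/d\omega$. Logarithmic differentiation gives $D\Theta_n=g_n\Theta_n$. On the unit circle,

$$
G:=\Theta_n\bar F=z^{n-1}\overline{P(z)}/Q_n(z).
$$

The numerator is a polynomial in $z$, so $G$ has only nonnegative frequencies. Since $DG=\Theta_n(g_n\bar F-\overline{DF})$, Parseval's identity gives

$$
0\le\int_{-\pi}^{\pi}(DG)\,\bar G\,\frac{d\omega}{2\pi}
=\int_{-\pi}^{\pi}g_n|F|^2\frac{d\omega}{2\pi}-\sum_i i\,|f(i)|^2 .
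$$

Thus $\sum_i i|f(i)|^2\le\tau_n\|f\|_2^2$. With $L=\lfloor4\tau_n\rfloor$, it follows that $\sum_{i>L}|f(i)|^2\le\frac14\|f\|_2^2$.

The shifted sequence $(f(i+1))_{i\ge1}$ has transform $(P-f(1)Q_n)/Q_n$. This numerator has degree at most $n$ and vanishes at zero, so $\mathcal R_n$ is invariant under the shift. Iterating the previous estimate gives $\sum_{i>kL}|f(i)|^2\le4^{-k}\|f\|_2^2$ for all $k\ge0$. By Cauchy–Schwarz,

$$
\sum_{kL<i\le(k+1)L}|f(i)|\le2^{1-k}\sqrt{\tau_n}\,\|f\|_2 .
$$

Summing over $k\ge l$ proves the lemma. □

Let $\kappa_n=\max_\omega\sum_{k\le n}|\hat\rho_k(z)|^2$, and note that $\kappa_n\ge1$. Put $n^*=n$ if $n$ is regular and $n^*=n+1$ otherwise. Then $\rho_1,\ldots,\rho_n\in\mathcal R_{n^*}$.

**Lemma 12.** *One has $\tau_n\le\tau_{n^*}\le2\tau_n$ and $\tau_{n^*}\le33\kappa_n$.*

*Proof.* For regular $n$ this follows from (19). Otherwise, put $\sigma=(1+|a_n|)/(1-|a_n|)$. The two summands of $g_{n+1}-g_{n-1}$ both have maximum $\sigma$. Hence $\tau_n\le\tau_{n+1}\le\tau_n+\sigma\le2\tau_n$.

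For $0\le x<1$ one has $|1-xe^{\mathrm j\phi}|^2\ge(1+x)^2\sin^2(\phi/2)$. So, at angular distance $|\phi|\le\pi$ from its peak, each of the two summands is at most $\pi^2/(\sigma\phi^2)$. By (19), $|\hat\rho_n|^2\le g_{n+1}-g_{n-1}$, and by definition $|\hat\rho_n|^2\le\kappa_n$. Therefore

$$
1=\|\rho_n\|_2^2\le2\int_{\mathbb R}\min\Big(\kappa_n,\frac{\pi^2}{\sigma\phi^2}\Big)\frac{d\phi}{2\pi}=4\sqrt{\kappa_n/\sigma}.
$$

Thus $\sigma\le16\kappa_n$. Since (19) also gives $\tau_{n-1}\le\kappa_n$, we conclude that $\tau_{n+1}\le\tau_{n-1}+2\sigma\le33\kappa_n$. □

For a bounded complex sequence $u$, define the seminorm

$$
|u|_n=\Big(\sum_{k\le n}\Big|\sum_i\rho_k(i)u(i)\Big|^2\Big)^{1/2}.
$$

It equals the supremum of $|\sum_if(i)u(i)|$ over $\ell_2$-unit vectors $f$ in the complex span of $\rho_1,\ldots,\rho_n$. It is nondecreasing in $n$ and at most $\|u\|_2$. Put $\delta_n=\lambda_n-\lambda_{n+1}\ge0$. Exchanging sums of nonnegative terms gives

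$$
\Lambda=\sum_n\delta_n\tau_n,\qquad u^*Ku=\sum_n\delta_n|u|_n^2\quad\text{for finitely supported }u. \tag{20}
$$

**1. Upper bound.** If $\|u\|_\infty\le1$, Lemma 11 with $l=0$ and Lemma 12 give $|u|_n^2\le16\tau_{n^*}\le32\tau_n$. By (20), $\|K\|_{\infty,1}\le32\Lambda$.

**2. Lower bound.** We use inputs made of sinusoidal bursts on dyadic time scales, a device taken from the study of diagonal systems in [17].

The sets $J_k=\{n:2^k\le\kappa_n<2^{k+1}\}$, for $k\ge0$, partition the indices. Fix a nonempty $J_k$ and let $n$ be its least element. Choose $\omega$ so that $v(i)=e^{\mathrm j\omega i}$ satisfies $|v|_n^2=\kappa_n\ge2^k$.

The restriction of $v$ to $i\le2^{k-4}$ has $\ell_2$ norm at most $2^{k/2}/4$, and the same bound holds for its seminorm.

By Lemma 12, $\tau_{n^*}<2^{k+7}$, so $2^{k+12}>32\tau_{n^*}$. By Lemma 11 with $l=8$, the restriction of $v$ to $i>2^{k+12}$ has seminorm at most $2^{-6}\,2^{(k+7)/2}\le2^{k/2}/4$.

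Let $u_k$ be the restriction of $v$ to $2^{k-4}<i\le2^{k+12}$. The triangle inequality gives $|u_k|_n\ge2^{k/2}/2$. Hence, for every $m\in J_k$,

$$
|u_k|_m^2\ge\frac{2^k}4\ge\frac{\kappa_m}8\ge\frac{\tau_m}{264}.
$$

By (20), summing over the nonempty $J_k$,

$$
\sum_ku_k^*Ku_k\ge\frac{\Lambda}{264}. \tag{21}
$$

Within a residue class of $k$ modulo $16$, the $u_k$ have disjoint supports. So any finite signed sum $u=\sum_k\pm u_k$ from one class satisfies $\|u\|_\infty\le1$. Splitting $u$ into real and imaginary parts gives $u^*Ku\le2\|K\|_{\infty,1}$. Averaging over the signs removes the cross terms, so each class contributes at most $2\|K\|_{\infty,1}$ to the left-hand side of (21). Therefore

$$
\Lambda\le264\cdot32\,\|K\|_{\infty,1}=8448\,\|K\|_{\infty,1},
$$

which completes the proof of Theorem 7. □

**3. Proof of Corollary 8.** One has $\sum_n\lambda_n=\sum_nn\delta_n$ and $\Lambda=\sum_n\tau_n\delta_n$. By (10), $\tau_n\ge n$. So the two series converge together if $\tau_n/n$ is bounded, and (10) shows that this happens when $\sup_n|a_n|<1$.

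If $\tau_n/n$ is unbounded, choose $n_1<n_2<\cdots$ with $\tau_{n_k}\ge2^kn_k$. Set $\delta_{n_k}=1/\tau_{n_k}$, set all other $\delta_n$ to zero, and let $\lambda_n=\sum_{m\ge n}\delta_m$. Then $\sum_n\lambda_n\le1$ while $\Lambda=+\infty$, so the kernel has finite trace and is unstable. □

Background on the trace and spectral facts used in this Appendix can be found in [15].

## References

[1] H. Araki. On an inequality of Lieb and Thirring. *Letters in Mathematical Physics*, 19:167–170, 1990.

[2] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

[3] B. Auxemery, A. Borichev, and R. Zarouf. Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra. arXiv:2603.03908, 2026.

[4] A. Baranov and R. Zarouf. $H^\infty$ interpolation and embedding theorems for rational functions. *Integral Equations and Operator Theory*, 91, 2019.

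[5] M. Bisiacco and G. Pillonetto. On the mathematical foundations of stable RKHSs. *Automatica*, 2020. arXiv:2005.02971.

[6] M. Bisiacco and G. Pillonetto. Kernel absolute summability is sufficient but not necessary for RKHS stability. *SIAM Journal on Control and Optimization*, 2020. arXiv:1909.02341.

[7] M. Bisiacco and G. Pillonetto. On the stability test for reproducing kernel Hilbert spaces. arXiv:2305.02213, 2023.

[8] C. Carmeli, E. De Vito, and A. Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications*, 4:377–408, 2006.

[9] T. Chen and L. Ljung. Regularized system identification using orthonormal basis functions. In *European Control Conference*, pages 1291–1296, 2015.

[10] M.B. Cohen, B. Cousins, Y.T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *Conference on Learning Theory*, 2019.

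[11] T.M. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*, 30:369–373, 1984.

[12] L. Crone. A characterization of matrix operators on $l^2$. *Mathematische Zeitschrift*, 123:315–317, 1971.

[13] M.A.H. Darwish, G. Pillonetto, and R. Tóth. The quest for the right kernel in Bayesian impulse response identification: the use of OBFs. *Automatica*, 87:318–329, 2018.

[14] K.M. Dyakonov. Differentiation in star-invariant subspaces I: boundedness and compactness. *Journal of Functional Analysis*, 192:364–386, 2002.

[15] I.C. Gohberg and M.G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[16] P. Heuberger, P. Van den Hof, and B. Wahlberg, editors. *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[17] B. Jacob, J.R. Partington, S. Pott, E. Rydhe, and F.L. Schwenninger. Laplace–Carleson embeddings and infinity-norm admissibility. arXiv:2109.11465, 2021.

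[18] M. Khosravi and R.S. Smith. Diagonally square root integrable kernels in system identification. arXiv:2302.12929, 2023.

[19] E.H. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, pages 269–303. Princeton University Press, 1976.

[20] J.E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.

[21] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[22] B. Ninness, H. Hjalmarsson, and F. Gustafsson. The fundamental role of general orthonormal bases in system identification. *IEEE Transactions on Automatic Control*, 44:1384–1406, 1999.

[23] G. Pillonetto and M. Bisiacco. Stability-compatible kernels: beyond Gaussianity for impulse response estimation. arXiv:2611.24272, 2026.

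[24] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

[25] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49:237–323, 2012.

[26] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, revised 2026.
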